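# One Linear Program Is Optimal for Stochastic Min–Max Resource Allocation with Finite Menus, Assuming Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

This paper determines the approximability of a class of two-stage allocation problems that includes min–max fair transit planning with a bounded number of buses per route and bounded arrivals per stop. Each route receives an option from a fixed finite menu, subject to a fixed number of resource budgets. Each scenario then selects one of finitely many recourse actions, subject to arbitrarily many constraints of bounded arity. For every such model, we round one compact linear program as well as its worst-case gap allows, up to an arbitrarily small error. The rounded solution exceeds the budgets by at most a constant, and it meets them exactly when there is one resource or the budgets count options. Under the Small-Set Expansion Hypothesis, it is NP-hard to improve either this guarantee or the worst-case gap of the relaxation. With no complexity assumption, we show that scenario decomposition cannot reduce this gap, even with optimal multipliers, groups containing a small constant fraction of the scenarios, and exponentially many no-good cuts. For a single bottleneck that decreases with the service level, the approximation threshold is the largest ratio of a route's quasiconvex cost envelope to its convex envelope.

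*Key words:* Min–Max Fairness, Stochastic Integer Programming, Strong Formulations, Scenario Decomposition, Hardness of Approximation

## 1. Introduction

A transit agency commits vehicles to routes before it sees demand, and a fair plan is judged each day by the route that does worst. Sun, Xie and Witten (2023) formalized this task as the Distributionally robust Fair transit Resource Allocation Model (DrFRAM). After their reduction of the type-∞ Wasserstein ambiguity set, the problem is to minimize a scenario average of bottleneck costs under fleet constraints.

Their results leave a large distance between what can be computed and what can be certified. On their small instances, the continuous relaxations of all four formulations have gaps of at least 89%. Grouping scenarios improves their decomposition bound only slightly. The guarantee for their No-one-left policy depends on the unknown optimal solution.

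Two questions follow. Which efficiently computable bound is strongest, and how good an allocation can be found efficiently? A useful answer should remain valid when the cost curves change, when routes interact, or when reserve buses are added. We give such an answer, in the worst-case sense, for every model with finite first-stage and second-stage menus. The relaxation that achieves it takes a disjunction over the *recourse action*, whereas Sun et al. take disjunctions over bus types.

### 1.1. Literature Reviews

Xie, Zhang and Ahmed (2021) studied reformulations of distributionally robust bottleneck problems. Chakrabarty and Swamy (2019) and Ibrahimpur and Swamy (2020) gave approximation algorithms for symmetric norm objectives with deterministic or independent data. Our scenarios may be arbitrarily correlated. Standard lower bounds for stochastic integer programs use multipliers (Carøe and Schultz 1999), scenario groups (Sandıkçı et al. 2013) or no-good cuts (Ahmed 2013).

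Our main theorem is modeled on that of Raghavendra (2008), who showed that one semidefinite program is optimal for every constraint satisfaction problem under the Unique Games Conjecture. Manokaran et al. (2008), Kumar et al. (2011) and Ene et al. (2013) proved analogous statements for linear programs. These results do not allow a budget that couples all the variables. For Boolean problems with a cardinality constraint, Ghoshal and Lee (2023) converted integrality gaps into hardness under the Small-Set Expansion Hypothesis, losing factors that depend on the arity and the bias. In our class, the conversion loses only an arbitrarily small additive term.

The closest earlier hardness result is that of Manurangsi (2018) for hypergraph bisection, which is one model in our class. Our reduction follows his strategy. It combines the hidden coordinates of Raghavendra, Steurer and Tulsiani (2012) with the shared noise of Bansal and Khot (2009), and it is analyzed through a theorem of Mossel, O'Donnell and Oleszkiewicz (2010). The influence estimate adapts an argument of Raghavendra and Steurer (2010). Merging variables with similar fractional values is an idea of Raghavendra and Steurer (2009). What is new is that these tools can be made to meet exactly, for every model in the class and with budget constraints present.

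### 1.2. Summary of Main Contributions

Fix a model as defined in Section 2. Call an allocation *nearly feasible* if it exceeds the budgets by at most a specified constant that depends only on the model. Let $\Gamma(s)$ be the supremum of the best nearly feasible cost over all instances whose linear relaxation has value at most $s$.

(i) For each fixed $\epsilon>0$, a polynomial-time algorithm finds a nearly feasible allocation of cost at most $\Gamma(v^{LP}+\epsilon)$, where $v^{LP}$ is the relaxation value (Theorem 1).

(ii) Under the Small-Set Expansion Hypothesis, it is NP-hard to distinguish optimal value at most $s+\epsilon$ from optimal value at least $\Gamma(s)-\epsilon$, whenever the latter number is larger (Theorem 2). Under that hypothesis and $P\ne NP$, no polynomial-time bound has a better worst-case gap.

(iii) Unconditionally, scenario decomposition has at least the same worst-case gap. This holds for any multipliers, groups of up to $\alpha N$ of the $N$ scenarios, and up to $2^{\alpha I}$ no-good cuts per group, where $I$ is the number of routes and $\alpha>0$ is a constant (Theorem 3).

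(iv) For ordered bottleneck costs, we express the threshold in closed form (Theorem 4).

**Notation.** We write $[n]=\{1,\dots,n\}$, $(t)_+=\max\{t,0\}$, and $\mathbf 1$ for the all-ones vector. The set of probability vectors on $A$ is $\Delta_A$. For $z\in\Delta_A$ and a function $g$ on $A$, we write $g\cdot z=\sum_a g(a)z_a$. Vector inequalities and absolute values are componentwise.

**Organization.** Section 2 defines the models, and Section 3 studies the relaxation. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 the closed form. Section 7 concludes. The two longer proofs are in Appendix A.

## 2. Model Formulation

A *model* consists of the following fixed data:

- a finite menu $A$ and a resource usage map $r:A\to\mathbb Z^K$;
- a finite nonempty set $U$ of recourse actions, with rational costs $c:U\to[0,1]$;
- an arity $d\ge1$ and a set $\mathcal R$ of relations $R\subseteq U\times A^d$.

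An *instance* has $I$ routes, a budget $b\in\mathbb Z^K$ and $N$ scenarios. Scenario $\ell$ is a list $\mathcal T_\ell$ of *requirements*. A requirement $t$ consists of a relation $R_t\in\mathcal R$ and routes $i(t,1),\dots,i(t,d)$, which need not be distinct. For an allocation $x\in A^I$, the recourse cost is

$$
Q_\ell(x)=\min\Big(\{1\}\cup\big\{c(u):(u,x_{i(t,1)},\dots,x_{i(t,d)})\in R_t\ \ \forall t\in\mathcal T_\ell\big\}\Big).
$$

The value 1 is the cost of a fallback that is always available. The problem is

$$
v^*=\min_{x\in A^I}\Big\{v(x):=\frac1N\sum_{\ell\in[N]}Q_\ell(x)\ :\ \sum_{i\in[I]}r(x_i)\le b\Big\}.\tag{1}
$$

Let $\bar r=\sum_{a\in A}|r(a)|$. An allocation is *nearly feasible* if $\sum_i r(x_i)\le b+\bar r$. We let $v^+\le v^*$ denote the least cost of a nearly feasible allocation, and we set $c_0=\min_u c(u)$.

The budgets are *simple* if $K=1$, or if each coordinate of $r$ is plus or minus the indicator of one option. Our algorithms need no tolerance for simple budgets.

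**Example 1 (DrFRAM).** Fix the $K$ bus types, their capacities and a rational weight $\omega\ge0$. Fix also a bound $\bar n$ on the buses per route and a bound on the worst-case arrivals per stop. Take $A=[K]\times[\bar n]$, where option $(k,n)$ uses $n$ buses of type $k$.

Utilization rates and abandon rates now range over finite sets, with the abandon rate taken to be zero when nobody arrives. Let $U$ consist of all pairs $(E_1,E_2)$ of such values, with cost $(E_1+\omega E_2)/(1+\omega)$. Each route contributes one unary requirement per scenario, namely that its two rates be at most $E_1$ and $E_2$ at every stop. Then (1) is the deterministic counterpart in Proposition 3 of Sun et al. (2023), with at most $\bar n$ buses per route and the objective divided by $1+\omega$.

Conversely, several requirements on one route are realized by concatenating their stop lists and letting everyone alight at each junction. A route with no requirement has no demand. Hence every instance of this model is a DrFRAM instance with the same two bounds and Wasserstein radius zero.

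**Example 2.** With a single action of cost zero, (1) minimizes the violation probability of a joint chance constraint. Arity $d>1$ covers corridors that are served by several routes. A bounded number of reserve buses can be made part of the action $u$.

## 3. A Disjunctive Relaxation and Its Properties

We apply the disjunctive construction of Balas (1979) to the choice of $u$. Let $z_i\in\Delta_A$ be the fractional option of route $i$. Let $\pi_{\ell u}\ge0$ be the weight of action $u$ in scenario $\ell$. For each requirement $t$, introduce $y_{tu\boldsymbol a}\ge0$ for $(u,\boldsymbol a)\in R_t$. The relaxation is

$$
\begin{aligned}
v^{LP}=\min\ \ &\frac1N\sum_{\ell\in[N]}\Big(1-\sum_{u\in U}(1-c(u))\pi_{\ell u}\Big)&&&&\text{(2a)}\\
\text{s.t. }\ &\sum_{i\in[I]} r\cdot z_i\le b,\qquad \sum_{u\in U}\pi_{\ell u}\le1&&\forall\ell,&&\text{(2b)}\\
&\sum_{\boldsymbol a:(u,\boldsymbol a)\in R_t}y_{tu\boldsymbol a}=\pi_{\ell u}&&\forall \ell,\ t\in\mathcal T_\ell,\ u\in U,&&\text{(2c)}\\
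&\sum_{(u,\boldsymbol a)\in R_t:\,a_j=a}y_{tu\boldsymbol a}\le z_{i(t,j),a}&&\forall t,\ j\in[d],\ a\in A.&&\text{(2d)}
\end{aligned}
$$

Its size is linear in the input. A feasible allocation together with its optimal actions gives a 0/1 solution, so $v^{LP}\le v^*$. The *gap curve* of the model is the nondecreasing function

$$
\Gamma(s)=\sup\{v^+:\text{instances with }v^{LP}\le s\},\qquad s\ge c_0 .
$$

A *slot* of scenario $\ell$ is a pair $e=(t,j)$ with $t\in\mathcal T_\ell$ and $j\in[d]$. Its route is $i(e)$.

**Lemma 1.** *Given a feasible solution of (2) and a scenario $\ell$, there is a random vector $(u,(a_e)_e)$ with $u\in U\cup\{\bot\}$ such that:*

- *each $a_e$ has law $z_{i(e)}$;*
- *if $u\ne\bot$, then $(u,a_{(t,1)},\dots,a_{(t,d)})\in R_t$ for all $t\in\mathcal T_\ell$;*
- *with $c(\bot)=1$, the expectation $\mathbb E\,c(u)$ equals the $\ell$th summand of (2a).*

*All probabilities are rational if the solution is rational.*

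*Proof:* Choose $u\in U$ with probability $\pi_{\ell u}$, and choose $\bot$ otherwise. Given $u\in U$, draw the tuple of each requirement $t$ independently from $y_{tu\cdot}/\pi_{\ell u}$. Given $\bot$, draw each $a_e$ independently, in proportion to its slacks in (2d). These slacks sum to $1-\sum_u\pi_{\ell u}$, so the marginals are correct. □

We call this law the *coupling* of scenario $\ell$.

In a *weighted instance*, route $i$ has a positive integer multiplicity $m_i$, and the budget row of (2b) reads $\sum_i m_i\,r\cdot z_i\le b$. Ordinary instances have $m_i=1$.

A *pattern* is a tuple $B=(B_i)$ of nonempty subsets of $A$. It is *admissible* if the budget row holds for some vectors $z_i\in\Delta_A$ supported on the sets $B_i$. Its cost $v(B)$ is the scenario average of

$$
Q_\ell(B)=\min\Big(\{1\}\cup\big\{c(u):\{u\}\times B_{i(t,1)}\times\dots\times B_{i(t,d)}\subseteq R_t\ \ \forall t\in\mathcal T_\ell\big\}\Big).
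$$

Thus a pattern may mix options to meet the budget, but it pays for all of them at once. Let $v^{pat}$ be the least cost of an admissible pattern. This quantity links the algorithm to both lower bounds.

**Lemma 2.** *From an admissible pattern $B$ of an ordinary instance, one can compute in polynomial time a nearly feasible $x$ with $v(x)\le v(B)$. If the budgets are simple, $x$ is feasible. In particular, $v^+\le v^{pat}$.*

*Proof:* Find $z$ witnessing admissibility, and let $n_a=\sum_i z_{ia}$. Consider the fractional assignments supported on $B$ that use each option $a$ between $\lfloor n_a\rfloor$ and $\lceil n_a\rceil$ times. They form a nonempty transportation polytope with integer data. A vertex is an allocation with $x_i\in B_i$, so $v(x)\le v(B)$. Its resource usage differs from that of $z$ by at most $\bar r$, and integer bounds on option counts are preserved. If $K=1$, choose instead an option of least usage in each $B_i$. □

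**Lemma 3.** *Every weighted instance has a constant $\kappa\in(0,1/|A|)$ with the following property. If $z_i\in\Delta_A$ and $\sum_i m_i\,r\cdot z_i\le b+\kappa\mathbf 1$, then $B_i=\{a:z_{ia}\ge\kappa\}$ defines an admissible pattern.*

*Proof:* The sets are nonempty because $\kappa<1/|A|$. Suppose the claim fails along a sequence $\kappa\to0$. Pass to a subsequence on which the pattern is constant and $z$ converges. The limit is supported on that pattern and meets the budget, a contradiction. □

**Proposition 1.** *Every weighted instance with a feasible relaxation satisfies $v^{pat}\le\Gamma(v^{LP})$.*

*Proof:* Replace route $i$ by a class of $nm_i$ ordinary routes, and replace $b$ by $nb$. Impose each requirement on every tuple of routes from the corresponding classes. Copying the fractional solution shows that the new relaxation value is at most $v^{LP}$.

Let $x$ be nearly feasible for the new instance, and let $z_i$ be its vector of option frequencies in class $i$. Then $\sum_i m_i\,r\cdot z_i\le b+\bar r/n$. For large $n$, Lemma 3 gives an admissible pattern $B$. Every option in $B_i$ occurs in class $i$, so $v(x)\ge v(B)\ge v^{pat}$. The claim follows from the definition of $\Gamma$. □

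## 4. Approximation Algorithm

> **Algorithm 1: Merging and Rounding**
>
> 1. Solve (2), and set $\delta=\epsilon/(d|A||U|)$.
> 2. Put two routes in the same class if their values $\lfloor z_{ia}/\delta\rfloor$ agree for all $a\in A$.
> 3. Merge each class into one route whose multiplicity is the class size. Keep all requirements.
> 4. Enumerate the patterns of the merged instance, and select a cheapest admissible one.
> 5. Give each original route the set chosen for its class, and apply Lemma 2.

**Theorem 1.** *Fix a model and a rational $\epsilon>0$. On every instance with a feasible relaxation, Algorithm 1 runs in polynomial time and returns a nearly feasible $x$ with*

$$
v(x)\le\Gamma(v^{LP}+\epsilon).
$$

*If the budgets are simple, $x$ is feasible.*

*Proof:* There are at most $(1+1/\delta)^{|A|}$ classes. Step 4 therefore examines a constant number of patterns, and the admissibility of each is a linear feasibility problem.

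We claim that the merged instance has relaxation value at most $v^{LP}+\epsilon$. Give each class the average of its vectors $z_i$. This preserves the budget row and changes each right-hand side of (2d) by at most $\delta$. For each requirement $t$, restore (2d) by decreasing entries of $y_t$, removing total mass at most $d|A|\delta$. Then decrease the entries further until (2c) holds with $(\pi_{\ell u}-d|A|\delta)_+$ in place of $\pi_{\ell u}$. The objective rises by at most $|U|d|A|\delta=\epsilon$, however many requirements a scenario contains.

By Proposition 1, Step 4 finds a pattern of cost at most $\Gamma(v^{LP}+\epsilon)$. Its lift to the original routes is admissible and has the same cost. Lemma 2 completes the proof. □

## 5. Limits of Stronger Formulations and Scenario Decomposition

### 5.1. Computational Complexity

For a vertex set $S$ of a regular graph, let $\Phi(S)$ be the probability that a random neighbor of a random vertex of $S$ lies outside $S$.

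**Small-Set Expansion Hypothesis (SSEH; Raghavendra and Steurer 2010).** For every $\eta>0$ there is $\sigma>0$ such that the following cases are NP-hard to distinguish for a regular graph on a vertex set $V$.

- *Yes:* some $S$ with $|S|=\sigma|V|$ has $\Phi(S)\le\eta$.
- *No:* every $S$ with $|S|=\sigma|V|$ has $\Phi(S)\ge1-\eta$.

**Theorem 2.** *Assume SSEH. Fix a model, $s\ge c_0$ and $\epsilon>0$ with $s+\epsilon<\Gamma(s)-\epsilon$. It is NP-hard to distinguish instances with $v^*\le s+\epsilon$ from instances with $v^+\ge\Gamma(s)-\epsilon$.*

The proof is in Appendix A.1. The first case uses the exact budgets, while the second allows the tolerance. The hardness therefore applies to algorithms that return nearly feasible allocations.

**Corollary 1.** *Assume SSEH and $P\ne NP$, and consider polynomial-time algorithms that return nearly feasible allocations.*

*(i) Suppose $\Gamma$ is continuous at $s>c_0$ and $\Gamma(s)>s$. For every $\epsilon>0$, cost $\Gamma(s)+\epsilon$ can be guaranteed on instances with $v^*\le s$, and cost $\Gamma(s)-\epsilon$ cannot.*

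*(ii) For $s,\epsilon$ as in Theorem 2, every polynomial-time computable lower bound on $v^*$ is at most $s+\epsilon$ on some instance with $v^+\ge\Gamma(s)-\epsilon$.*

*(iii) Suppose $c_0>0$, and let $\rho=\sup v^+/v^{LP}$ over instances with a feasible relaxation. Every approximation ratio above $\rho$ is achievable, and no ratio in $[1,\rho)$ is achievable.*

*Proof:* For (i), use Theorem 1 with a small error, and use Theorem 2 at a point slightly below $s$. For (ii), a bound that exceeded $s+\epsilon$ on all such instances would distinguish the two cases of Theorem 2.

For (iii), Theorem 1 gives cost at most $\rho(v^{LP}+\epsilon)\le\rho(1+\epsilon/c_0)v^*$. If $1\le\rho'<\rho$, choose $s$ and $\epsilon$ with $\rho'(s+\epsilon)<\Gamma(s)-\epsilon$, and apply Theorem 2. □

Part (ii) covers efficiently constructible linear and semidefinite relaxations, as well as any family of valid inequalities that can be separated in polynomial time.

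### 5.2. An Unconditional Bound for Scenario Decomposition

Partition the scenarios into groups $G_j$. Let $X_j$ be the set of feasible allocations that remain after some have been removed by no-good cuts. Choose multipliers with $\sum_j\lambda_{jia}=0$ for all $i$ and $a$. The resulting *decomposition bound* is

$$
\sum_j\ \min_{x\in X_j}\Big\{\frac1N\sum_{\ell\in G_j}Q_\ell(x)+\sum_{i\in[I]}\lambda_{j,i,x_i}\Big\}.\tag{3}
$$

Algorithms 1 and 2 of Sun et al. (2023), with groups of equal size, compute (3) with $\lambda=0$. They remove one allocation per group in each iteration.

**Theorem 3.** *Fix a model, $s\ge c_0$ and $\epsilon>0$ with $s+\epsilon<\Gamma(s)-\epsilon$. There are $\alpha>0$ and arbitrarily large instances with $N=\Theta(I)$ and $v^+\ge\Gamma(s)-\epsilon$ that have the following property. If each group contains at most $\alpha N$ scenarios and each $X_j$ omits at most $2^{\alpha I}$ feasible allocations, then (3) is at most $s+\epsilon$ for every choice of multipliers.*

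The proof is in Appendix A.2. The groups and the cuts may be chosen with unlimited computation.

## 6. A Closed Form for Ordered Bottlenecks

In an *ordered bottleneck model*, each option has a service level, such as its total capacity. There is a finite family $\mathcal G$ of rational functions $g:A\to[0,1]$, each nonincreasing in the service level. The actions are 0 and the values of these functions, with $c(u)=u$. The requirements have the form $g(x_i)\le u$. Thus $Q_\ell(x)$ is the largest route cost in scenario $\ell$.

For $p\in\mathbb R^K$ with $Z(p)=\{z\in\Delta_A:r\cdot z\le p\}$ nonempty, define the convex and quasiconvex envelopes

$$
g^{c}(p)=\min_{z\in Z(p)}g\cdot z,\qquad g^{q}(p)=\min_{z\in Z(p)}\ \max_{a:z_a>0}g(a).
$$

If $g^c(p)=0$, then $g^q(p)=0$. With the convention $0/0=1$, let

$$
\rho^*=\sup_{g\in\mathcal G,\ p}\ \frac{g^q(p)}{g^c(p)}\in[1,\infty].
$$

**Theorem 4.** *Consider an ordered bottleneck model.*

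*(i) If $\rho^*<\infty$ and the relaxation is feasible, a nearly feasible $x$ with $v(x)\le\rho^*v^{LP}$ can be found in polynomial time. It is feasible if the budgets are simple.*

*(ii) Under SSEH and $P\ne NP$, no polynomial-time algorithm achieves a ratio $\rho'\in[1,\rho^*)$, even with nearly feasible output.*

*Proof:* (i) Solve (2), and set $p_i=r\cdot z_i$. Using at most $|A|$ linear programs, choose $z_i'\in Z(p_i)$ whose support $B_i$ has the highest possible minimum service level. The pattern $B$ is admissible. By monotonicity, every $g\in\mathcal G$ satisfies

$$
\max_{a\in B_i}g(a)=g^q(p_i)\le\rho^*g^c(p_i)\le\rho^*\,g\cdot z_i .
$$

If scenario $\ell$ contains the requirement $g(x_i)\le u$, then Lemma 1 shows that $g\cdot z_i$ is at most the $\ell$th summand of (2a). Hence $v(B)\le\rho^*v^{LP}$, and Lemma 2 applies.

(ii) Choose $g$ and $p$ with $g^q(p)>\rho'g^c(p)$. The function $g^q$ is nonincreasing, takes finitely many values and has closed sublevel sets. Slightly increasing $p$ to a rational vector therefore preserves the inequality.

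Take one route with a multiplicity $m$ such that $mp$ is integral. Use the budget $mp$ and one scenario with the single requirement given by $g$. This weighted instance has $v^{LP}\le s:=g^c(p)$ and $v^{pat}=g^q(p)$. Proposition 1 gives $\Gamma(s)>\rho's$, and Theorem 2 applies. □

**Example 3.** Consider DrFRAM with $\omega=0$, one bus type of capacity $C$, and between $n_0\ge1$ and $n_1$ buses per route. Assume that $n_1\ge2n_0$ is even. A route whose uncapacitated peak load is $Ch$ has cost $g(n)=\min\{1,h/n\}$. We claim that

$$
\frac{4n_1-4n_0}{3n_1-2n_0}\le\rho^*\le\frac43\Big(1+\frac1{n_0}\Big).
$$

For the lower bound, take $p=h=n_1/2$ and mix the options $n_0$ and $n_1$. For the upper bound, consider the convex function equal to $1-t/4$ for $t\le2$ and to $1/t$ for $t\ge2$. It lies between $\frac34\min\{1,1/t\}$ and $\min\{1,1/t\}$. Rounding $p$ down loses a further factor of at most $1+1/n_0$.

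As $n_0$ and $n_1/n_0$ grow, the threshold tends to $4/3$. Under SSEH and $P\ne NP$, this loss is unavoidable even when buses are almost divisible. It comes from the saturation of the utilization rate at one.

## 7. Conclusion

Under SSEH and $P\ne NP$, relaxation (2) has the best worst-case gap of any polynomial-time bound for every model in our class, and Algorithm 1 attains the corresponding guarantee. The limit on scenario decomposition holds without any complexity assumption.

These are worst-case statements, so cuts and grouping can still help on particular data. The menus are fixed, the running time of Algorithm 1 is exponential in a power of $1/\epsilon$, and general budgets require a constant tolerance. We leave open whether this tolerance can always be removed and whether Theorem 2 can be proved without SSEH.

## Appendix A: Proofs

Both proofs start from a fixed *base instance* with $v^{LP}\le s$ and $v^+\ge\Gamma(s)-\epsilon/2$. It has $I_0$ routes, $N_0$ scenarios and budget $b$. By Lemma 2,

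$$
v(B)\ge\Gamma(s)-\epsilon/2\quad\text{for every admissible pattern }B\text{ of the base instance}.\tag{4}
$$

Fix a rational optimal solution of its relaxation, with marginals $z_i$, and the couplings of Lemma 1. Let $D$ be a common denominator of the $z_{ia}$. Let $W\ge1$ bound the number of slots in a scenario, and take $\kappa$ from Lemma 3.

### A.1. Proof of Theorem 2

All finite sets below carry the uniform measure. For $f:\Omega^H\to\mathbb R$, the influence of coordinate $q$ is $\mathrm{Inf}_q(f)=\mathbb E[\mathrm{Var}_{\xi_q}f]$. We use the orthogonal Efron–Stein decomposition $f=\sum_{C\subseteq[H]}f_C$, for which $\mathrm{Inf}_q(f)=\sum_{C\ni q}\|f_C\|_2^2$.

We also use the "It Ain't Over Till It's Over" theorem.

**Lemma 4 (Mossel, O'Donnell and Oleszkiewicz 2010).** *For a finite set $\Omega$ and $\mu,\nu,\zeta\in(0,1)$, there are $\tau,p_0\in(0,1)$ such that the following holds for every $H$. Suppose $f:\Omega^H\to[0,1]$ has $\mathbb Ef\ge\mu$ and all influences at most $\tau$. Let $\xi$ be uniform, and let $J\subseteq[H]$ contain each coordinate independently with probability $\nu$. Then*

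$$
\mathbb P_{\xi,J}\big\{\mathbb E[f\mid \xi_q,\ q\notin J]<p_0\big\}\le\zeta .
$$

The case $\mathbb Ef\ge\mu$ follows from the case $\mathbb Ef=\mu$ by scaling $f$ down. The proof of Theorem 2 has four steps.

**Step 1. Constants.** Put $\zeta=\epsilon/(8W|A|)$. Choose the following positive rational constants in order.

1. Choose $\beta<1$ with $4\beta/\kappa^2\le\zeta$.
2. Choose an integer $M$ with $\exp(-\beta M)\le\zeta$.
3. Choose an integer $L$ with $\beta L$ integral and $(M+1)^2/L\le\zeta$. Set $\Omega=[L]\times[D]$.
4. Choose $\nu$ with $(M+1)\nu\le\zeta$.
5. Take $\tau,p_0$ from Lemma 4 with $\mu=\kappa/2$, and choose an integer $T$ with $(1-p_0)^T\le\zeta$.
6. Choose $\gamma$ with $3(M+1)WT\gamma\le\zeta$. Set $\Lambda=\lceil2/(\gamma^2\tau)\rceil$.
7. Choose $\eta$ with $2(M+1)WT\eta\le\zeta$, $\ 4\eta\le\gamma\tau$ and $18(M+1)\Lambda^2\eta\le\zeta\tau$.

Take $\sigma$ from SSEH for this $\eta$, and set $H=\lceil M/\sigma\rceil$. Then $M\le H\sigma\le M+1$. We may assume that the input graph is larger than any given constant.

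**Step 2. The instance.** An element of $\Omega$ is a *mark*, consisting of a *rank* in $[L]$ and a *seed* in $[D]$. A coordinate is *open* if its rank is at most $\beta L$. For each base route $i$, choose a map $\phi_i:[D]\to A$ that sends a uniform seed to the law $z_i$.

The new routes are the triples $(i,w,\xi)\in[I_0]\times V^H\times\Omega^H$. Class $i$ thus has $n=|V|^H|\Omega|^H$ routes. The budget is $nb$. A scenario is generated as follows.

- Draw $\ell\in[N_0]$, $w\in V^H$ and a rank vector in $[L]^H$ uniformly and independently. Independently, draw $J$ as in Lemma 4.
- For each coordinate $q$, draw an independent sample $(u^q,(a_e^q)_e)$ from the coupling of $\ell$. For each slot $e$, draw its $q$th seed uniformly from $\phi_{i(e)}^{-1}(a_e^q)$. These seeds and the common ranks form $\xi_e\in\Omega^H$. Given $\ell$, each $\xi_e$ is uniform and independent of $(w,J)$.
- For each slot $e$, draw $T$ conditionally independent *copies*. A copy is the route of class $i(e)$ obtained from $(w,\xi_e)$ by these operations:
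  - (a) resample the marks in $J$ uniformly;
  - (b) resample each mark uniformly with probability $\gamma$, independently;
  - (c) independently replace each vertex by a uniform vertex with probability $\gamma$, and by a random neighbor otherwise;
  - (d) replace the vertex of each coordinate that is not open by an independent uniform vertex;
  - (e) permute the $H$ coordinates uniformly.
- For each $t\in\mathcal T_\ell$, impose $R_t$ on every tuple consisting of one copy of each slot $(t,1),\dots,(t,d)$.

Since $H,T,W$ are constants, the experiment has polynomially many outcomes, and their probabilities have a common denominator of polynomial size. Listing outcomes with the corresponding multiplicities produces an instance of the model in polynomial time.

**Step 3. The Yes case.** Let $|S|=\sigma|V|$ and $\Phi(S)\le\eta$. For a route $(i,w,\xi)$, call coordinate $q$ *eligible* if it is open and $w_q\in S$. Select an eligible coordinate of least rank, breaking ties by index. If none is eligible, select coordinate 1. Give the route the image under $\phi_i$ of the selected seed.

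The selection does not depend on the seeds. Hence exactly $nz_{ia}$ routes of class $i$ receive option $a$, and the allocation is feasible.

In a random scenario, let $Y=\{q:w_q\in S\}$. Each of the following five events has probability at most $\zeta$.

| Event | Probability bound |
|---|---|
| No coordinate of $Y$ is open | $\exp(-\beta H\sigma)$ |
| Two coordinates of $Y$ have equal rank | $(H\sigma)^2/L$ |
| $Y$ meets $J$ | $H\sigma\nu$ |
| In some copy, a probability-$\gamma$ resampling in (b) or (c) affects $Y$ or produces a vertex of $S$ | $3H\sigma WT\gamma$ |
| In some copy, a neighbor step enters or leaves $S$ | $2H\sigma WT\eta$ |

Let $q^*$ be the coordinate selected from the initial vertices and ranks. If none of these events occurs, then before operation (e) every copy has the original eligible coordinates, with their original marks. Every copy of slot $e$ therefore receives option $a_e^{q^*}$, and the scenario costs at most $c(u^{q^*})$. Since $q^*$ is independent of $\ell$ and of the coupling samples, Lemma 1 gives

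$$
v^*\le s+5\zeta\le s+\epsilon .
$$

**Step 4. The No case.** Let $P$ be the random-walk operator of the graph.

**Claim 1.** *We have $\sigma\le2\eta$. Moreover, if $\chi,\psi:V\to[0,1]$ both have mean at most $\Lambda\sigma$, then $\mathbb E[\chi\,P\psi]\le9\Lambda^2\eta\sigma$.*

*Proof:* The inequality $\mathbb E[1_S\,P1_S]\le\eta\sigma$ holds for sets of size $\sigma|V|$, and hence for all smaller sets. Its left side averages to at least $\sigma^2/2$ over the sets of size $\sigma|V|\ge2$. This proves $\sigma\le2\eta$.

By bilinearity, it suffices to prove the second statement for indicators of sets of size at most the integer $\Lambda\sigma|V|$. Split each of the two sets into at most $3\Lambda$ parts of size at most $\lfloor\sigma|V|/2\rfloor$. The union of any two parts has size at most $\sigma|V|$, so each pair contributes at most $\eta\sigma$. ◇

Let $x$ be any nearly feasible allocation. Let $B_i$ be the set of options that $x$ gives to at least a $\kappa$ fraction of class $i$. Since $\bar r/n\le\kappa\mathbf 1$ for large graphs, Lemma 3 shows that $B$ is admissible for the base instance.

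Fix $i$ and $a\in B_i$. Define the following functions with values in $[0,1]$.

- $F(w,\xi)$ is the probability that operations (d) and (e), applied to $(w,\xi)$, produce a route of class $i$ with option $a$.
- $\widetilde F(w,\xi)$ is the expectation of $F$ after operation (b).
- $f_w(\xi)$ is the expectation of $\widetilde F$ after operation (c).

Each operation preserves the uniform measure, so all three functions have overall mean at least $\kappa$. Both $F$ and $\widetilde F$ are invariant under simultaneous permutations of the coordinates of $w$ and $\xi$.

**Claim 2.** $\mathbb P_w\{\mathbb E_\xi f_w<\kappa/2\}\le\zeta$.

*Proof:* Let $\theta(w)=\mathbb E_\xi F(w,\xi)-\mathbb EF$, and let $O$ be the set of open coordinates of $\xi$. Given $\xi$, the function $F$ depends on $w$ only through $w_O$. Each coordinate belongs to $O$ independently with probability $\beta$. By Cauchy–Schwarz,

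$$
\|\theta\|_2^2=\mathbb E[F\theta]=\mathbb E\big[F\cdot\mathbb E[\theta\mid w_O,\xi]\big]
\le\Big(\sum_{C\ne\emptyset}\beta^{|C|}\|\theta_C\|_2^2\Big)^{1/2}\le\sqrt\beta\,\|\theta\|_2 .
$$

Thus $\mathbb E_\xi F(w,\xi)$ has variance at most $\beta$. Operation (b) leaves this function of $w$ unchanged, and averaging over (c) cannot increase its variance. Chebyshev's inequality gives the bound $4\beta/\kappa^2\le\zeta$. ◇

**Claim 3.** $\mathbb P_w\{\max_q\mathrm{Inf}_q(f_w)>\tau\}\le\zeta$.

*Proof:* Put $\iota_q(w)=\mathrm{Inf}_q(\widetilde F(w,\cdot))\in[0,1]$. Operation (b) multiplies a component of degree $k$ by $(1-\gamma)^k$. Hence, for every $w$,

$$
\sum_q\iota_q(w)\le\max_k k(1-\gamma)^{2k}\le1/\gamma.\tag{5}
$$

Fix $w_2,\dots,w_H$, and let $w_2',\dots,w_H'$ be their images under (c). For $w_1'\in V$, define $\psi(w_1')=\mathbb E\,\iota_1(w_1',w_2',\dots,w_H')$.

We first bound the mean of $\psi$. Condition on the set $C\subseteq\{2,\dots,H\}$ of coordinates that (c) resamples uniformly. When $w_1'$ is uniform, the coordinates in $C\cup\{1\}$ are exchangeable. By permutation invariance and (5), the conditional mean of $\iota_1$ is at most $1/(\gamma(|C|+1))$. Since $|C|$ is binomial with parameters $H-1$ and $\gamma$, we have $\mathbb E[1/(|C|+1)]\le1/(\gamma H)$. Therefore

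$$
\mathbb E\psi\le\frac1{\gamma^2H}\le\frac{\sigma}{\gamma^2}.
$$

Influence is a convex functional, so

$$
\mathrm{Inf}_1(f_w)\le(1-\gamma)P\psi(w_1)+\gamma\,\mathbb E\psi\le P\psi(w_1)+\tau/2,
$$

where we used $\sigma/\gamma\le2\eta/\gamma\le\tau/2$.

Let $\chi$ be the indicator of $\{P\psi>\tau/2\}$. Markov's inequality gives $\mathbb E\chi\le\Lambda\sigma$. Claim 1 then gives $(\tau/2)\mathbb E\chi\le9\Lambda^2\eta\sigma$. Hence

$$
\mathbb P_w\{\mathrm{Inf}_1(f_w)>\tau\}\le18\Lambda^2\eta\sigma/\tau .
$$

The same bound holds for every coordinate. A union bound and $H\sigma\le M+1$ prove the claim. ◇

Now fix $\ell$ and a slot $e$ with $i(e)=i$. Conditional on all choices made before the copies, each copy of $e$ independently has option $a$ with probability

$$
\mathbb E\big[f_w\mid (\xi_e)_q,\ q\notin J\big].
$$

By Claims 2 and 3 and Lemma 4, this probability is at least $p_0$ outside an event of probability $3\zeta$. Thus some copy of $e$ has option $a$ with probability at least $1-4\zeta$.

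Take a union bound over slots and options. With probability at least $1-4\zeta W|A|=1-\epsilon/2$, the copies of every slot $e$ display every option in $B_{i(e)}$. On this event the scenario costs at least $Q_\ell(B)$. By (4),

$$
v(x)\ge v(B)-\epsilon/2\ge\Gamma(s)-\epsilon .
$$

Since $x$ was an arbitrary nearly feasible allocation, $v^+\ge\Gamma(s)-\epsilon$. □

### A.2. Proof of Theorem 3

Some $z_i$ is fractional. Otherwise, by Lemma 1, $z$ would be a feasible allocation of the base instance with cost at most $s<\Gamma(s)-\epsilon/2$.

**Step 1. A random instance.** Choose $T$ with $W|A|(1-\kappa)^T\le\epsilon/4$. Let $n$ be a large multiple of $2D$. Replace each base route by a class of $n$ routes, and use the budget $nb$.

For each base scenario $\ell$, create $Cn$ independent scenarios, where $C$ is a large integer constant. In each of them, every slot draws $T$ routes independently and uniformly from its class. Each requirement is imposed on all tuples of the corresponding draws. Thus $I=nI_0$ and $N=CnN_0$.

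Fix a nearly feasible $x$, and let $B$ be its admissible pattern from Lemma 3. With probability at least $1-\epsilon/4$, a scenario displays every option of $B_{i(e)}$ in every slot $e$. By Hoeffding's inequality, more than $\epsilon N/2$ scenarios fail to do so with probability at most $\exp(-\epsilon^2N/8)$.

For large $C$, we may take a union bound over the $|A|^I$ allocations. By (4), $v^+\ge\Gamma(s)-\epsilon$ with probability tending to one.

**Step 2. Small groups are almost forests.** Join each scenario to its drawn routes, keeping parallel edges. Each scenario has at most $\Delta=WT$ edges. In a set of $m$ scenarios, define the number of *repeats* as the number of draws minus the number of distinct routes drawn.

Expose the draws in order. Each repeats an earlier one with conditional probability at most $\Delta m/n$. For $\Delta m\le n$, the probability that some $m$ scenarios have at least $(1+\epsilon/4)m$ repeats is therefore at most

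$$
\binom Nm2^{\Delta m}\Big(\frac{\Delta m}{n}\Big)^{(1+\epsilon/4)m}\le\Big(C'\Big(\frac mn\Big)^{\epsilon/4}\Big)^m,
$$

where $C'$ does not depend on $m$ or $n$. For a sufficiently small $\alpha>0$, the sum over $1\le m\le\alpha N$ tends to zero. Decrease $\alpha$ so that also $\Delta\alpha N\le n/(2D)$ and $\alpha I_0<1/(2D)$.

The expected number of cycles through exactly $k$ scenarios is at most $(N\Delta^2/n)^k$, which is constant for fixed $k$. So, with probability tending to one, at most $\epsilon N/2$ cycles pass through fewer than $4/\epsilon$ scenarios. Fix an instance with these properties and the property from Step 1.

Consider any permitted grouping, and a connected component with $m$ scenarios in the graph of one group. Its cycle rank equals its number of repeats minus $m-1$, and so it is less than $\epsilon m/4+1$.

If $m\ge4/\epsilon$, the rank is at most $\epsilon m/2$. Otherwise it is at most one, and a component of rank one contains one of the short cycles just counted. Different components contain different cycles. Deleting a scenario on a cycle lowers the rank, so deleting at most $\epsilon N$ scenarios in total makes every group a forest.

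**Step 3. A lottery for each group.** Order the retained scenarios of group $j$ so that each shares at most one route with its predecessors. Sample their couplings in this order, conditioning on the option of the shared route when there is one. Give all draws of slot $e$ the option $a_e$.

Every route touched in this way has the law $z_i$ of its class. By Lemma 1, the expected cost of each retained scenario is at most the summand of (2a) for its base scenario.

At most $n/(2D)$ routes are touched, and every positive quota $nz_{ia}$ is at least $n/D$. Each sampled partial allocation can therefore be completed so that class $i$ uses option $a$ exactly $nz_{ia}$ times. All such completions are feasible. A fractional class has two options with at least $n/(2D)$ unused units each, so there are at least $2^{n/(2D)}$ completions.

Partition the completions into orbits under cyclic shifts of the untouched routes within each class. Each orbit has at most $n^{I_0}$ members. For large $n$ there are more than $2^{\alpha I}$ orbits, so one of them lies entirely in $X_j$. Choose a uniform member of that orbit.

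The result is a random allocation $x^j\in X_j$. Within a class, all untouched routes have the same law. The class totals are exact and the touched routes have law $z_i$, so the untouched routes also have law $z_i$.

Bound each minimum in (3) by its expectation at $x^j$. All groups have the same marginals, so the multiplier terms cancel. The retained scenarios contribute at most $s$, and the deleted scenarios contribute at most $\epsilon$. Hence (3) is at most $s+\epsilon$. □
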